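# Limits of Spectral Orthogonalization as a Preconditioner in Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Huang, Chi and Chen (2026) proved that simplified Muon converges linearly, at a rate free of the condition number, on matrix factorization and on in-context learning with linear transformers. We show that both guarantees are lost under arbitrarily small perturbations of these problems, even though the iterates remain perfectly aligned with the solution. We also determine the rates that replace them, for non-increasing learning rate schedules with random prefactors. For matrix sensing with a small isometry constant $\gamma>0$, the iteration complexity becomes $\Theta((1+\gamma\sqrt\kappa)\log(1/\varepsilon))$. With one redundant column and a predetermined schedule it becomes $\Theta(\gamma/\sqrt\varepsilon)$, an exponential slowdown. For in-context learning with $N$ Gaussian inputs redrawn for each prompt, and an input covariance of condition number $K$ in dimension $d$, the rate is condition-number-free exactly when $N\gtrsim dK^2$. The lower bounds in $\kappa$ and $K$ also cover momentum and adaptive schedules.

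## 1 Introduction

Muon (Jordan et al., 2024) orthogonalizes each update of a weight matrix, so that all singular directions move at the same speed. Its success in training language models is often attributed to the resulting preconditioning effect. This paper asks how much of that effect survives when the singular directions interact weakly.

### 1.1 The Muon algorithm and prior theory

Given an objective $f$, a momentum parameter $\mu\in[0,1)$ and $B_{-1}=0$, Muon iterates

$$B_t=\nabla f(X_t)+\mu B_{t-1},\qquad X_{t+1}=X_t-\eta_t\,\mathsf{msign}(B_t).$$

Here $\mathsf{msign}(Z)=U_ZV_Z^\top$ for a compact SVD $Z=U_Z\Sigma_ZV_Z^\top$. The case $\mu=0$ is called *simplified Muon*.

Ma et al. (2026) analyzed simplified Muon on matrix factorization and on fixed-design in-context regression. From suitable initializations, the dynamics separate into independent scalar recursions. Geometrically decaying learning rates then give linear convergence at a rate independent of the condition number. They asked whether this extends to other matrix problems, including those surveyed by Chi et al. (2019). They also argued heuristically that Muon behaves locally like ScaledGD, whose condition-number-free rate does extend to matrix sensing (Tong et al., 2021).

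### 1.2 This paper: the cost of weak coupling

We perturb each of their two problems so that the eigenvectors stay aligned but the scalar recursions interact. We keep their initializations.

- *Matrix sensing.* Up to scale, the rotation-invariant least-squares losses form a family with one parameter $\gamma$, and $\gamma=0$ is matrix factorization. No other member of the family admits a condition-number-free rate under the schedules considered here (Theorem 1). For every $\gamma>0$, including population phase retrieval, over-parameterization destroys linear convergence (Theorem 2). Both lower bounds are tight for $|\gamma|\le1/8$, with constants independent of the dimension (Theorem 3).
- *In-context learning.* We redraw the design for each prompt and determine the optimal rate in terms of context length, dimension and conditioning (Theorem 4).

These lower bounds use the independent random prefactors of Ma et al. (2026, Theorem 1(b)). Theorem 5 shows that their purely geometric schedules fail as well.

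| problem | unperturbed (Ma et al., 2026) | perturbed (upper and lower bounds) |
|---|---|---|
| sensing, full-rank target | $\log\frac1\varepsilon$ | $(1+\gamma\sqrt\kappa)\log\frac1\varepsilon$ |
| sensing, over-parameterized | $\log\frac1\varepsilon$ | $\gamma/\sqrt\varepsilon$ |
| in-context learning | $\log\frac1\varepsilon$ | $\big(1+\frac{dK^2}{N+dK}\big)\log\frac1\varepsilon$ |

*Table 1. Orders of the worst-case iteration complexity of simplified Muon for small $\varepsilon$, with $0<\gamma\le1/8$ and $N\ge9d$. The last column refers to the best predetermined admissible schedule (Section 2).*

### 1.3 Additional related work

The closest argument to ours is the SignGD lower bound of Ma et al. (2026, Theorems 2 and 4). We borrow their observation that a planar sign step changes only one of two rotated coordinates. Their bound needs no random prefactors, but it tailors the initialization to the schedule, excludes momentum, and has no factor $\log(1/\varepsilon)$. Parshakova et al. (2026) use a planar reduction to show that Muon can fail on nonsmooth convex functions. Balles et al. (2020) relate the speed of sign descent to the diagonal concentration of the Hessian.

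Coupled scalar descriptions of Muon appear in Braun et al. (2026), who study the growth and alignment stages of population phase retrieval, and in Shen et al. (2026), who study mixed-spectrum matrix sensing. Other known obstructions involve constant learning rates (Gonon et al., 2026), nearly singular iterates under line search (Shulgin et al., 2026), or gradient noise (Tao et al., 2026). In experiments, Parviz et al. (2026) find that tuned Muon deteriorates with the condition number in matrix completion. To our knowledge, matching bounds under decaying learning rates were not known for the problems considered here.

For gradient descent, Xiong et al. (2024) proved that over-parameterization causes an exponential slowdown in matrix sensing. Explicit preconditioning avoids it (Zhang et al., 2021).

### 1.4 Notation

We write $\|\cdot\|$ for the spectral norm of a matrix and for the maximum norm of a vector. The function $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}(0)=0$. We set $\log_+x=\max\{\log x,0\}$.

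## 2 Main results: two case studies

A schedule is called *admissible* if

$$\eta_t=\zeta_th_t,\qquad \zeta_t\overset{\text{i.i.d.}}{\sim}\mathsf{Unif}[1,2],\qquad \nu h_t\le h_{t+1}\le h_t,$$

where $h_t>0$ is measurable with respect to $\mathcal F_t=\sigma(\zeta_0,\dots,\zeta_{t-1})$. We take $\nu=0$ if $\mu=0$. Otherwise $\nu$ is any fixed number in $(\mu,1)$.

Thus $h_t$ may depend on the past trajectory, the target accuracy, and even the solution. This includes reducing the learning rate whenever the loss stalls. The schedule is *predetermined* if $(h_t)$ is deterministic.

### 2.1 Matrix sensing

Let $M^\star\in\mathbb R^{d\times d}$, $d\ge2$, be symmetric with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d\ge0$. Put $\kappa=1/\lambda_d\in[1,\infty]$. For $\gamma>-1$ and $U\in\mathbb R^{d\times k}$, consider

$$f_\gamma(U)=\frac14\|\Delta\|_{\rm F}^2+\frac{\gamma}{4d}(\operatorname{tr}\Delta)^2,\qquad \Delta=UU^\top-M^\star .$$

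Up to scale, these are all the positive definite quadratic forms in $\Delta$ that are invariant under orthogonal conjugation. Two cases are of particular interest.

- Since $|f_\gamma-f_0|\le|\gamma|f_0$, small $\gamma$ gives a matrix sensing loss with restricted isometry constant at most $|\gamma|$ at every rank.
- For $a\sim\mathcal N(0,I_d)$ we have $f_{d/2}(U)=\frac18\mathbb E(a^\top\Delta a)^2$. This is the population loss of quadratic sensing, and of phase retrieval when $M^\star$ has rank one.

As in Ma et al. (2026, Theorem 1(a)), we take $k\ge d$ and $U_0=\alpha O$ with $OO^\top=I_d$. Let $T_\varepsilon$ be the first $t$ with $\|U_tU_t^\top-M^\star\|\le\varepsilon$.

#### 2.1.1 Lower bounds and matching guarantees for Muon

**Theorem 1 (ill-conditioning).** *Let $\gamma\ne0$, $16\le\kappa<\infty$ and $0<\alpha\le1/4$. Let $M^\star$ have eigenvalues $(1,\dots,1,1/\kappa)$. There are $c,C>0$, depending only on $(\mu,\nu)$, such that for every $\varepsilon\le\kappa^{-C}$ and every admissible schedule with $h_0\le1$, with probability at least $0.99$,*

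$$T_\varepsilon\ge c\,\big(1+\min\{|\gamma|,1\}\sqrt\kappa\big)\log\frac1\varepsilon .$$

The next theorem concerns targets whose nonzero eigenvalues are all equal.

**Theorem 2 (over-parameterization).** *Let $\gamma>0$, let $M^\star$ be an orthogonal projection of rank $1\le r<d$, and put*

$$\beta=\max\Big\{1,\frac{d+\gamma(d-r)}{\gamma r}\Big\}.$$

*Take any $\alpha>0$ for which $\nabla f_\gamma(U_0)$ has rank $d$ (this excludes two values). Run simplified Muon with any predetermined admissible schedule with $h_0\le1$. Then, for a universal constant $C$ and all $T\ge1$ and $\varepsilon>0$,*

$$\mathbb P(T_\varepsilon\le T)\le C\big(\beta T\sqrt\varepsilon\big)^{1/2}.$$

For $r=d-1$ and $\gamma\le1$ we have $\beta\le3/\gamma$. One redundant column therefore forces $\Omega(\gamma/\sqrt\varepsilon)$ iterations, whereas $O(\log(1/\varepsilon))$ suffice at $\gamma=0$. For phase retrieval, $\beta=d+1$.

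**Theorem 3 (matching upper bound).** *Let $|\gamma|\le1/8$, $0<\alpha\le1$ and $0<\varepsilon\le1/2$. For every $M^\star$ as above, simplified Muon with a predetermined admissible schedule, depending only on $(\gamma,\kappa,\varepsilon)$ and having $h_0=1/4$, almost surely satisfies*

$$T_\varepsilon=O\Big(\log\frac1\varepsilon+|\gamma|\min\Big\{\sqrt\kappa\log\frac1\varepsilon,\ \frac1{\sqrt\varepsilon}\Big\}\Big).$$

*The implied constant is universal.*

#### 2.1.2 Comparisons with other optimizers

The standard bounds for constant-step gradient descent in these two regimes are $O(\kappa\log(1/\varepsilon))$ and $O(1/\varepsilon)$. Muon thus retains a square-root improvement over them.

ScaledGD retains more. On the instance of Theorem 1 with $k=d$, consider the step $U\mapsto U-\frac12\nabla f_\gamma(U)(U^\top U)^{-1}$. In the notation of (1) below, it maps $\Delta_i$ to $\Delta_i-r_i+r_i^2/(4\sigma_i^2)$. Near the solution, the new error is therefore at most $|\gamma|\|\Delta\|+O(\kappa\|\Delta\|^2)$ for $|\gamma|<1$. This local rate is independent of $\kappa$, so the analogy between Muon and ScaledGD does not extend beyond $\gamma=0$.

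#### 2.1.3 Intuition

Take $d=2$ and a small $\gamma>0$. Let $e_1,e_2$ be the errors in the large and small singular values of $U$. Near the solution, their update signs are approximately

$$\operatorname{sign}(e_1)\qquad\text{and}\qquad \operatorname{sign}\Big(e_1+\frac{e_2}{\gamma\sqrt\kappa}\Big).$$

When $\gamma\sqrt\kappa$ is large, the two signs usually agree. Orthogonalization gives both moves the same length, so $e_2-e_1$ is then exactly conserved.

Progress requires $e_1$ to land in a window of width about $|e_2|/(\gamma\sqrt\kappa)$. A step of size $\eta$ lands there with probability at most about $\text{width}/\eta$, and the next step gains at most about $\eta$. The expected progress is therefore bounded by the width, whatever the learning rate.

### 2.2 In-context learning with linear transformers

In the model of Ma et al. (2026), a prompt has fixed inputs $x_1,\dots,x_N$ with empirical covariance $S$, and the query is drawn uniformly from these inputs. We make one change: each prompt draws fresh inputs i.i.d. from $\mathcal N(0,\Sigma)$. The training loss becomes

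$$f(Q)=\tfrac12\,\mathbb E\operatorname{tr}\big((SQ-I)S(SQ-I)^\top\big),\qquad S=\frac1N\sum_{i=1}^Nx_ix_i^\top .$$

As $N\to\infty$, this tends to their loss with $S=\Sigma$. We keep their initialization $Q_0=0$. Let $Q^\star$ be the minimizer, and let $T_\varepsilon$ be the first $t$ with $\|Q_t-Q^\star\|\le\varepsilon$.

**Theorem 4.** *Let $d\ge2$, $N\ge9d$ and $K\ge2$, and put*

$$\Gamma=1+\frac{dK^2}{N+dK}.$$

*(a) Let $\Sigma$ have spectrum in $[1/K,1]$. Simplified Muon with $h_t=K(1-\frac1{18\Gamma})^t$ satisfies $T_\varepsilon=O(\Gamma\log(K/\varepsilon))$ for all $\varepsilon\le1$.*

*(b) Let $\Sigma$ have eigenvalues $(1,\dots,1,1/K)$. There are $c,C>0$, depending only on $(\mu,\nu)$, such that for every $\varepsilon\le(NK)^{-C}$ and every admissible schedule with $h_0\le K$, we have $T_\varepsilon\ge c\,\Gamma\log(1/\varepsilon)$ with probability at least $0.99$.*

The rate is thus condition-number-free exactly when $N\gtrsim dK^2$. By comparison, $N\gtrsim d$ already makes $S$ a constant-factor approximation of $\Sigma$.

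The coupling arises because the query belongs to the context. With an independent query, as in Zhang et al. (2024), the gradient is $\mathbb E[S^2]Q\Sigma-\Sigma^2$ and the dynamics still decouple.

Finally, removing the random prefactors does not rescue the geometric schedules of Ma et al. (2026).

**Theorem 5.** *Fix a rational $\rho\in[1/2,1)$ and run simplified Muon with $\eta_t=\eta_0\rho^t$. For Lebesgue-almost every $\eta_0>0$, the iterates converge to a non-minimizer on each of the following instances:*

*(a) the instance of Theorem 2, with $\alpha\ne1$;*

*(b) the instances of Theorems 1 and 4(b), once $\min\{|\gamma|,1\}\sqrt\kappa$, respectively $\Gamma$, exceeds a constant depending only on $\rho$.*

The proof is in Appendix B.

## 3 Analysis for matrix sensing (proof of Theorems 1–3)

We reduce Muon to a sign recursion, prove a general lower bound in the plane, and then treat the three theorems in turn.

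### 3.1 Step 1: dynamics in the spectral domain

Write $M^\star=V\operatorname{diag}(\lambda_i)V^\top$. The gradient is $(\Delta+\frac\gamma d\operatorname{tr}(\Delta)I)U$. Also, $\mathsf{msign}(VDV^\top O)=V\operatorname{sign}(D)V^\top O$ for diagonal $D$. By induction, $U_t=V\operatorname{diag}(\sigma_{i,t})V^\top O$, where $\sigma_{i,0}=\alpha$ and

$$\sigma_{i,t+1}=\sigma_{i,t}-\eta_t\operatorname{sign}\Big(\sum_{j=0}^t\mu^{j}\sigma_{i,t-j}\,r_{i,t-j}\Big),\qquad r_i=\Delta_i+\frac\gamma d\sum_{l=1}^d\Delta_l,\qquad \Delta_i=\sigma_i^2-\lambda_i. \tag{1}$$

Coordinates with equal $\lambda_i$ remain equal. Suppose that $m$ eigenvalues equal $1$ and the rest equal $s^2$, and call the two corresponding coordinates $x$ and $y$. Their residuals $r_i$ are $(1+\gamma m/d)R_1$ and $(\gamma m/d)R_2$, where

$$R_i=x^2-1+a_i(y^2-s^2),\qquad a_1=\frac{\gamma(d-m)}{d+\gamma m},\qquad a_2=\frac{d+\gamma(d-m)}{\gamma m}. \tag{2}$$

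### 3.2 Step 2: a lower bound for two coupled coordinates

Consider the planar recursion

$$b_t=\mu b_{t-1}+g(e_t),\qquad e_{t+1}=e_t-\eta_t\operatorname{sign}(b_t),\qquad b_{-1}=0, \tag{3}$$

with deterministic $e_0$ and an admissible schedule. Put $w_t=e_{2,t}-e_{1,t}$. Call step $t$ a *split* if $\operatorname{sign}(b_{1,t})\ne\operatorname{sign}(b_{2,t})$, and denote this event by $\mathcal S_t\in\mathcal F_t$. Only splits change $w_t$.

**Lemma 1.** *Suppose that almost surely $b_{1,t}\ne0$ for all $t$. Suppose also that*

$$|g_i(e)-e_1|\le\omega\big(\|e\|+\Lambda\|e\|^2+\Lambda\|e\|^3\big)\qquad(i=1,2,\ e\in\mathbb R^2), \tag{4}$$

*where $\omega>0$ and $\Lambda\ge\max\{2,\,1/\omega,\,\|e_0\|,\,1/|w_0|,\,h_0\}$. There are $c,C>0$, depending only on $(\mu,\nu)$, such that for $\varepsilon\le\Lambda^{-C}$, with probability at least $0.998$,*

$$\|e_t\|>\varepsilon\quad\text{for all }t\le T:=\lfloor c(1+1/\omega)\log(1/\varepsilon)\rfloor .$$

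*Proof.* If $\mu>0$, fix $\theta\in(0,1]$ with $\mu<\nu^{1+\theta}$, and set

$$\ell_j=1+2j\nu^{1-j},\qquad A=\sum_{j\ge0}\mu^j\ell_j^{1+\theta}<\infty .$$

If $\mu=0$, only terms with $j=0$ occur below, and we set $\theta=\ell_0=A=1$.

For $t\le T$ we have $\|e_t\|\le D:=\Lambda(1+2T)$, and hence $\|e_t\|^2+\|e_t\|^3\le2D^2\|e_t\|^{1+\theta}$. For $1\le t\le T$, define the local event

$$\mathcal L_t=\big\{2\Lambda D^2(\|e_t\|+h_{t-1})^\theta\le1\big\}\in\mathcal F_t .$$

**Splits are rare.** Write $h=h_{t-1}$, $Z=\|e_t\|+h$ and $\bar b_t=\sum_{j=0}^t\mu^je_{1,t-j}$. Admissibility gives $\|e_{t-j}-e_t\|\le(\ell_j-1)h$. Consequently,

$$\|e_{t-j}\|\le\ell_jZ,\qquad |\bar b_t|\ge|e_{1,t}|-Ah .$$

On $\mathcal L_t$, condition (4) yields $|b_{i,t}-\bar b_t|\le2A\omega Z$ for both $i$. At a split, zero lies between $b_{1,t}$ and $b_{2,t}$. So on $\mathcal S_t\cap\mathcal L_t$ we have $|\bar b_t|\le2A\omega Z$. Since $|w_t-w_{t-1}|\le4h$, it follows that

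$$Z\le|e_{1,t}|+|w_t|+h\le2A\omega Z+|w_{t-1}|+(A+5)h .$$

If $\omega\le1/(4A)$, this gives $Z\le12A(h+|w_{t-1}|)$, and therefore $|\bar b_t|\le24A^2\omega(h+|w_{t-1}|)$. Given $\mathcal F_{t-1}$, the variable $\bar b_t$ is uniform on an interval of length $h$. Thus

$$\mathbb P(\mathcal S_t\cap\mathcal L_t\mid\mathcal F_{t-1})\le48A^2\min\{\omega,1\}\,\frac{h_{t-1}+|w_{t-1}|}{h_{t-1}}. \tag{5}$$

For $\omega>1/(4A)$ the right side exceeds one, so (5) always holds.

**Each split gains little.** Put $G_t=\log_+(|w_t|/|w_{t+1}|)$. At a split, $w_{t+1}=w_t+\xi_t\zeta_th_t$ with an $\mathcal F_t$-measurable $\xi_t\in\{\pm1,\pm2\}$. In particular, $w_t$ is almost surely never zero.

If $|w_t|\ge8h_t$, then $G_t\le8h_t/|w_t|$. Otherwise $\mathbb P(G_t>u\mid\mathcal F_t)\le16\exp(-u)$ for all $u>0$. In both cases,

$$\mathbb E[G_t\mid\mathcal F_t]\le144\,\mathbf 1_{\mathcal S_t}\frac{h_t}{h_t+|w_t|}. \tag{6}$$

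For $t\ge1$, the fraction in (6) is at most $5h_{t-1}/(h_{t-1}+|w_{t-1}|)$, because $h_t\le h_{t-1}$ and $|w_{t-1}|\le|w_t|+4h_{t-1}$. The learning rate therefore cancels when we combine (5) and (6):

$$\mathbb E[G_t\mathbf 1_{\mathcal L_t}]\le A'\min\{\omega,1\},\qquad A'=720\cdot48A^2 . \tag{7}$$

**Localization.** Take $c\le1$ and $C$ large. We will use that $\Lambda\le\varepsilon^{-1/C}$, $T\le2\Lambda\log(1/\varepsilon)$ and $\varepsilon\le2^{-C}$.

Let $t_0$ be the first $t$ with $h_t\le\varepsilon^{1/4}$, which is a stopping time. A split at a time $t<t_0$ produces $|w_{t+1}|\le\sqrt\varepsilon$ with conditional probability at most $2\varepsilon^{1/4}$. Also $|w_0|>\sqrt\varepsilon$. Outside an event of probability $2T\varepsilon^{1/4}\le0.001$, we therefore have $|w_t|>\sqrt\varepsilon$ for all $t\le\min\{t_0,T\}$.

Suppose this holds and $\|e_{t_1}\|\le\varepsilon$ for some $t_1\le T$. Then $|w_{t_1}|\le2\varepsilon$, so $t_0<t_1$. For $t_0<t<t_1$,

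$$\|e_t\|+h_{t-1}\le\varepsilon+(2T+1)\varepsilon^{1/4},$$

which implies $\mathcal L_t$ when $C$ is large. Summing the gains from $t_0$ to $t_1-1$ gives

$$\log\frac1{2\sqrt\varepsilon}\le G_{t_0}\mathbf 1_{\{t_0<T\}}+\sum_{t=1}^TG_t\mathbf 1_{\mathcal L_t}.$$

By (6) and (7), the right side has expectation at most $144+2A'c\log(1/\varepsilon)$. For small $c$ and large $C$, Markov's inequality bounds the probability of this inequality by $0.001$. ∎

### 3.3 Step 3: ill-conditioned targets (proof of Theorem 1)

Use (2) with $m=d-1$ and $s=\kappa^{-1/2}\le1/4$. Then $|a_1|<1$ and $|a_2|\le\bar\beta:=3/\min\{|\gamma|,1\}$. Recursion (1) takes the form (3) with

$$e=\big(x-1,\ \operatorname{sign}(\gamma)(y-s)\big),\qquad g_1=\frac{xR_1}2,\qquad g_2=\frac{yR_2}{2s}.$$

Expanding the squares gives $|R_i/2-e_1|\le\bar\beta s\|e\|+\bar\beta\|e\|^2$. Both $x$ and $y/s$ lie within $\|e\|/s$ of $1$. Hence

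$$|g_i-e_1|\le\bar\beta s\|e\|+\frac{3\bar\beta}s\|e\|^2+\frac{\bar\beta}s\|e\|^3 ,$$

so (4) holds with $\omega=\bar\beta/\sqrt\kappa$ and $\Lambda=3\kappa$.

Initially $R_1<0$, so $b_{1,0}\ne0$. Given $\mathcal F_{t-1}$ and $b_{1,t-1}\neq0$, the variable $b_{1,t}$ is a cubic polynomial in $\eta_{t-1}$. Its leading coefficient is $\pm(1+a_1)/2$ or $\pm1/2$, so it is almost surely nonzero.

An error of at most $\varepsilon$ places $(x,y)$ within $\varepsilon\sqrt\kappa\le\sqrt\varepsilon$ of one of the four points $(\pm1,\pm s)$. The dynamics commute with sign changes of $x$ and $y$. It therefore suffices to consider the target $(1,s)$ from the four initial points $(\pm\alpha,\pm\alpha)$. Each has $\|e_0\|\le5/4$ and $|w_0|\ge1-s-2\alpha\ge1/4$. Lemma 1 at accuracy $\sqrt\varepsilon$ and a union bound complete the proof. ∎

### 3.4 Step 4: over-parameterized targets (proof of Theorem 2)

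Use (2) with $m=r$ and $s=0$, so that $0<a_1<a_2\le\beta$. The quantities $x,y,R_1,R_2$ are nonzero at time zero. Inductively, each is a nonconstant polynomial in the latest learning rate, so almost surely none ever vanishes.

Put $X_t=|x_t|$ and $Y_t=|y_t|$. Then

$$X_{t+1}=|X_t-\eta_t\operatorname{sign}(R_{1,t})|,\qquad Y_{t+1}=|Y_t-\eta_t\operatorname{sign}(R_{2,t})| .$$

Given $\mathcal F_t$, the variable $X_{t+1}$ has density at most $2/h_t$. Since $R_1<R_2$, every step is *up* ($R_2<0$), *down* ($R_1>0$), or a *split* ($R_1<0<R_2$).

In this subsection, set

$$w_t=1+Y_t-X_t,\qquad\text{so that } w_0=1\ \text{ and }\ |w_{t+1}-w_t|\le4h_t .$$

An up step preserves $w_t$. A down step with $X_t\ge\eta_t$ cannot decrease it. So $w_t$ can decrease only on the event

$$\mathcal D_t=\{\text{step }t\text{ is a split}\}\cup\{X_t<2h_t\}\in\mathcal F_t .$$

**Lemma 2.** *For every $t$ and every $W\ge h_t$, we have $\mathbb P(\mathcal D_t,\ w_t\le W)\le3\beta W^2/h_t$.*

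*Proof.* The bound exceeds one if $W>1/3$, so assume $W\le1/3$. On the event in question, $t\ge1$ and $X_t\ge1-W\ge2h_t$, so step $t$ is a split. From $R_1<0$ we get $X_t<1$, and hence $Y_t<w_t\le W$. From $R_2>0$ we get $1-X_t\le1-X_t^2<\beta W^2$. The probability that $X_t\in(1-\beta W^2,1)$ is at most $2\beta W^2/h_{t-1}\le2\beta W^2/h_t$. ∎

Put $L=4\sqrt\varepsilon$. We may assume $L<1$. Let $t_0\le\infty$ be the first index with $h_{t_0}<L$, which is deterministic. Suppose that $t:=T_\varepsilon\le T$. Then $w_t\le L/2$ and $X_t\le1+L$. We distinguish two cases according to the state at time $t'=\min\{t,t_0\}$.

**Case 1: $w_{t'}>L$.** Here $t'=t_0<t$. From its last value above $L$ until time $t$, the sequence $w_j$ is at most $5L$ and falls by at least $L/2$. Therefore

$$\sum_{j=t_0}^{T-1}4h_j\,\mathbf 1\{\mathcal D_j,\ w_j\le5L\}\ge L/2 .$$

By Lemma 2, the sum has expectation at most $300\beta L^2T$. So this case has probability at most $600\beta LT$.

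**Case 2: $w_{t'}\le L$.** Here a large step has reduced $w$, possibly below zero. We show that the subsequent steps must then hit a short interval.

Let $u<t'$ be the last time before $t'$ with $w_u>L$. Then $h_u\ge L$, and the event $\mathcal E_u=\mathcal D_u\cap\{w_u\le5h_u\}\in\mathcal F_u$ occurs. For each fixed $u$, Lemma 2 gives $\mathbb P(\mathcal E_u)\le75\beta h_u$. Step $u$ is either a split or a down step with $X_u<\eta_u$. In both cases $X_{u+1}\le1+2h_u$.

Let $v$ be the first time after $u$ with $X_v\le1+L$, so that $v\le t$. We claim that $X_v\ge1-L$. If $v\le t'$, this follows from $w_v\le L$. Otherwise $v-1\ge t_0>u$, and then $X_v\ge X_{v-1}-2h_{v-1}>1-L$.

Every step $j$ with $u<j<v$ is down, because $X_j>1$. None of them has $X_j<\eta_j$, since $\eta_j\le2$ would then force $X_{j+1}<1-L$. Thus

$$\Big|X_{u+1}-\sum_{j=u+1}^{v-1}\eta_j-1\Big|\le L. \tag{8}$$

For fixed $(u,v)$, condition on $\mathcal F_u$ and on $\zeta_{u+1},\zeta_{u+2},\dots$. The schedule is predetermined, so this fixes the sum. Hence (8) has conditional probability at most $4L/h_u$.

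Call $u$ *regular* if $h_{u+4}\ge h_u/2$. The four steps following a regular $u$ have total length at least $2h_u$, so $v\le u+5$. Each regular $u<T$ therefore contributes probability at most

$$75\beta h_u\cdot\frac{20L}{h_u}=1500\beta L .$$

Every other $u$ contributes at most $\min\{75\beta h_u,\ 4LT/h_u\}$. By monotonicity, each interval $(H/2,H]$ contains $h_u$ for at most four such $u$. Summing over dyadic $H$ bounds their total contribution by $O(\sqrt{\beta LT})$.

Altogether, $\mathbb P(T_\varepsilon\le T)=O(\beta LT+\sqrt{\beta LT})$. A probability is at most one, so this is $O(\sqrt{\beta LT})$. ∎

### 3.5 Step 5: a matching schedule (proof of Theorem 3)

Let $\phi_i(z)=\min\{z/\sqrt{\lambda_i},\sqrt z\}$, read as $\sqrt z$ when $\lambda_i=0$. Set $h_0=1/4$ and

$$z_t=\max\{32|\gamma|h_t,\ \varepsilon/8\},\qquad h_{t+1}=(1-\delta_t)h_t,\qquad \frac1{\delta_t}=\begin{cases}4+\phi_d(z_t)/h_t,&z_t>\varepsilon/8,\\ 4,&z_t=\varepsilon/8.\end{cases}$$

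Almost surely no $\sigma_{i,t}$ vanishes, since each step either leaves it unchanged or gives it a conditional density. Put $e_{i,t}=|\sigma_{i,t}|-\sqrt{\lambda_i}$. We prove by induction that

$$|e_{i,t}|\le4h_t+\phi_i(z_t)\qquad\text{for all }i. \tag{9}$$

This holds at $t=0$. If it holds at time $t$, then

$$|\Delta_{i,t}|\le2\sqrt{\lambda_i}\,|e_{i,t}|+e_{i,t}^2\le16h_t+4z_t. \tag{10}$$

The trace term in $r_{i,t}$ therefore has modulus at most $|\gamma|(16h_t+4z_t)\le z_t$. There are two possibilities.

- If $|e_{i,t}|>\phi_i(z_t)$, then $|\Delta_{i,t}|\ge\max\{\sqrt{\lambda_i}|e_{i,t}|,e_{i,t}^2\}>z_t$. So $r_{i,t}$ has the sign of $e_{i,t}$, and $|e_{i,t+1}|\le\max\{|e_{i,t}|-h_t,\,2h_t\}$.
- Otherwise, $|e_{i,t+1}|\le\phi_i(z_t)+2h_t$.

In both cases $|e_{i,t+1}|\le3h_t+\phi_i(z_t)$. When $z_t=\varepsilon/8$, this is (9) at time $t+1$. When $z_t>\varepsilon/8$, we obtain (9) from

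$$4h_{t+1}+\phi_i(z_{t+1})\ge(1-\delta_t)\big(4h_t+\phi_i(z_t)\big)\ge3h_t+\phi_i(z_t).$$

By (10), the error is at most $\varepsilon$ once $h_t\le\varepsilon/32$. The number of steps with $h_t\in(H/2,H]$ is

$$O\big(1+\min\{|\gamma|\sqrt\kappa,\ \sqrt{|\gamma|/H}\}\big),$$

and it is $O(1)$ if $256|\gamma|H\le\varepsilon$. Summing over dyadic $H\in[\varepsilon/32,1/4]$ proves the theorem. ∎

## 4 Analysis for linear transformers (proof of Theorem 4)

By rotation equivariance, assume $\Sigma=\operatorname{diag}(\lambda_i)$, and put $\tau=\operatorname{tr}\Sigma\le d$. The loss is strictly convex, with gradient $\mathbb E[S^2QS-S^2]$. The law of $S$ is invariant under conjugation by diagonal sign matrices. Hence $Q^\star$ is diagonal, and so is the gradient at every diagonal $Q$.

It follows that $Q_t=\operatorname{diag}(q_t)$, and Muon acts on $q_t$ as a sign method with gradient $Hq-p=H(q-q^\star)$. Here $H_{ij}=\sum_l\mathbb E[S_{il}S_{lj}S_{ji}]$, $p_i=\mathbb E(S^2)_{ii}$, and $H\succ0$.

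Write $S_{ij}=\sqrt{\lambda_i\lambda_j}\langle z_i,z_j\rangle/N$ with independent $z_i\sim\mathcal N(0,I_N)$. The expectation of $\langle z_i,z_l\rangle\langle z_l,z_j\rangle\langle z_j,z_i\rangle$ is $N(N+2)(N+4)$, $N(N+2)$ or $N$, according as $\{i,j,l\}$ has one, two or three elements. For $j\ne i$ we obtain

$$\begin{aligned}N^2H_{ii}&=\lambda_i^2(N+2)\big((N+3)\lambda_i+\tau\big),\\ N^2H_{ij}&=\lambda_i\lambda_j\big((N+1)(\lambda_i+\lambda_j)+\tau\big),\\ Np_i&=\lambda_i\big((N+1)\lambda_i+\tau\big).\end{aligned} \tag{11}$$

The upper bound rests on a weighted form of diagonal dominance.

**Lemma 3.** *There are weights $v_i\in[3,18\Gamma]$ such that, for all $i$,*

$$\sum_{j\ne i}H_{ij}v_j\le H_{ii}(v_i-3)\qquad\text{and}\qquad|q_i^\star|\le Kv_i/3 .$$

The proof is in Appendix A.1.

**Proof of part (a).** Put $e_t=q_t-q^\star$. We show that $|e_{i,t}|\le v_ih_t$ for all $i$. Lemma 3 gives this at $t=0$. Suppose it holds at time $t$.

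If $|e_{i,t}|>(v_i-3)h_t$, then $(He_t)_i$ has the sign of $e_{i,t}$, so $|e_{i,t+1}|\le\max\{|e_{i,t}|-h_t,2h_t\}$. Otherwise $|e_{i,t+1}|\le(v_i-3)h_t+2h_t$. In both cases

$$|e_{i,t+1}|\le(v_i-1)h_t\le v_ih_{t+1}.$$

Thus $\|Q_t-Q^\star\|\le18\Gamma h_t$. Since $\Gamma\le1+K$, the claim follows. ∎

**Proof of part (b).** Put $s=1/K$, $m=d-1$ and $n=N+1$, so that $\tau=m+s$. The first $m$ coordinates are equal, both along the trajectory and at the minimizer. Relabel their common value as $q_1$ and the last coordinate as $q_2$. By (11), the two gradient coordinates are positive multiples of $A_{i1}q_1+sA_{i2}q_2-P_i$, where

$$\begin{aligned}A_{11}&=(N+2)(N+3+\tau)+(m-1)(2n+\tau),& A_{12}&=n(1+s)+\tau,& P_1&=N(n+\tau),\\ A_{21}&=mA_{12},& A_{22}&=(N+2)((N+3)s+\tau),& P_2&=N(ns+\tau).\end{aligned}$$

Hence $e=q-q^\star$ follows (3) with $g_i(e)=e_1+\omega_ie_2$ and $\omega_i=sA_{i2}/A_{i1}$. Since $H\succ0$, we have $\det A>0$, and so

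$$0<\omega_1<\omega_2\le\frac{s(N+2)((N+3)s+d)}{mn}\le\frac{3s(Ns+d)}d=\frac3{\Gamma-1}=:\omega .$$

Also $\omega_1<1$, and $b_{1,0}\neq0$ because $P_1>0$. Inductively, $b_{1,t}$ is affine in $\eta_{t-1}$ with slope of modulus at least $1-\omega_1$, so it is almost surely nonzero.

It remains to bound $|w_0|$ from below. The following lemma is proved in Appendix A.2.

**Lemma 4.** *On this instance, $q_2^\star-q_1^\star\ge1/N$.*

Lemma 3 gives $\|e_0\|\le6\Gamma K\le9K^2$. Lemma 1 therefore applies with $\Lambda=9NK^2$. Since $1+1/\omega\ge\Gamma/3$, the proof is complete. ∎

## 5 Discussion

Equal step lengths make Muon insensitive to conditioning when its spectral coordinates are independent. When they interact, the same feature conserves the difference of two coordinates except at rare steps. We have determined the resulting cost in two models. The results concern exact orthogonalization, population losses and aligned initializations. They leave two main directions open.

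- *Other schedules and momentum.* Our bounds do not cover schedules that repeatedly restart, or general schedules without random prefactors. Theorem 2 also assumes $\mu=0$ and a predetermined schedule. Momentum or adaptivity may restore linear convergence under over-parameterization.
- *General measurements.* Theorem 3 is restricted to small rotation-invariant perturbations. A general restricted isometry also disturbs the eigenvectors, and we do not know whether the square-root improvement survives in that case.

## Appendix A: Proof of auxiliary lemmas for linear transformers

### A.1 Proof of Lemma 3

Set

$$\psi_i=\frac{2d\lambda_i+\tau}{N\lambda_i+\tau}\le1,\qquad v_i=3+\frac{6\psi_i}{\lambda_i}.$$

The fraction $\psi_i$ increases with $\tau$, and $\tau\le d$. So $\psi_i\le3d/(N\lambda_i+d)$, which gives $v_i\le3+18(\Gamma-1)\le18\Gamma$.

Put $u_j=\lambda_jv_j\le9$. Since $\sum_j\lambda_j\psi_j\le\sum_j(2d\lambda_j+\tau)/N\le\tau/3$, we have $\sum_j\lambda_ju_j\le5\tau$. By (11),

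$$\frac{N^2}{\lambda_i}\sum_{j\ne i}H_{ij}v_j\le(N+1)(9d\lambda_i+5\tau)+9d\tau\le6(N+2)(2d\lambda_i+\tau)\le\frac{N^2}{\lambda_i}H_{ii}(v_i-3).$$

For the second claim, let $i$ attain $\vartheta=\max_j|q_j^\star|/v_j$. Row $i$ of $Hq^\star=p$ gives $H_{ii}v_i\vartheta\le p_i+H_{ii}(v_i-3)\vartheta$. Hence $3\vartheta\le p_i/H_{ii}\le1/\lambda_i\le K$. ∎

### A.2 Proof of Lemma 4

Put $F_i=A_{i1}+sA_{i2}$. Cramer's rule gives

$$q_2^\star-q_1^\star=\frac{F_1P_2-F_2P_1}{s\det A}.$$

Using $m=\tau-s$, we find

$$\begin{aligned}F_1&\ge(N+2)(n+\tau+2)+(\tau-1)(n+\tau)=(n+\tau)^2+2(N+2),\\ F_2&=n\tau(1+s)+\tau^2+s\big[s(n+1)(n+2)+n\tau-n(1+s)\big].\end{aligned}$$

The bracket is at most $n^2$, because $s\le1/2$, $\tau\le n/9$ and $n\ge19$. Hence $F_2\le(n+\tau)(ns+\tau)$, that is, $F_2P_1\le(n+\tau)^2P_2$. The numerator is therefore at least $2(N+2)P_2$.

Finally, $A_{11}\le2N(N+2)$ and $A_{22}\le2P_2$. So the positive denominator is at most $sA_{11}A_{22}\le2N(N+2)P_2$. ∎

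## Appendix B: Geometric schedules (proof of Theorem 5)

The learning rates are summable, so the iterates converge. At time $t$, each coordinate is within $\eta_t/(1-\rho)$ of its limit. We use two further facts.

First, by the rational root theorem, no polynomial with coefficients $\pm1$ vanishes at $\rho$. So for each $J$ there is $c_J>0$ such that

$$\Big|\sum_{j=t}^{t'-1}\pm\eta_j\Big|\ge c_J\eta_t\qquad\text{whenever }t<t'\le t+J. \tag{12}$$

Second, each coordinate equals its initial value plus $\eta_0$ times an element of a fixed countable set. Consider a polynomial in the coordinates and $\eta_0$ that is nonzero at the initial point with $\eta_0=0$. It can vanish along the trajectory for only countably many $\eta_0$.

**Part (a).** Use the notation of Section 3.4. By the second fact, we may assume that $x_t,y_t,R_{1,t},R_{2,t}$ never vanish and that $X_t\ne1+\eta_t/(1-\rho)$ for all $t$.

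Suppose that $(X_t,Y_t)\to(1,0)$. For large $t$, the coordinate $X_t$ moves by $\pm\eta_t$, and $w_t$ decreases only at splits. At a split,

$$0<1-X_t<a_2Y_t^2=O(\eta_t^2). \tag{13}$$

Infinitely many steps are not down, since otherwise $X_t=1+\eta_t/(1-\rho)$ eventually. At each such step $X_t<1$, so $w_t>0$. Since $w_t\to0$, there are infinitely many splits.

*The case $\rho=1/2$.* Restrict $\eta_0$ to a compact subinterval of $(0,\infty)$. We have $x_t=\alpha+\eta_0P$ for one of at most $2^t$ values of $P$. For large $t$, condition (13) forces $|P|$ to be bounded below, because $\alpha\ne1$. Each $P$ therefore confines $\eta_0$ to a set of measure $O(4^{-t})$. By the Borel–Cantelli lemma, (13) holds infinitely often only on a null set of $\eta_0$.

*The case $\rho>1/2$.* Choose $J$ with $\rho+\dots+\rho^J>1$. After a step $t$ that is not down, $X_{t+1}<1+\eta_t$. A down step at time $j$ requires $X_j>1-a_1Y_j^2=1-O(\eta_j^2)$. So, eventually, steps that are not down recur within $J+1$ iterations.

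Let $t<t'$ be consecutive such steps, and suppose that step $t$ is not a split. Then $X_t$ and $X_{t'}$ both lie in $[1-w_{t'},1]$, and (12) gives $w_{t'}\ge c_{J+1}\eta_t$. Since $w_j\le2\eta_j/(1-\rho)$ for all $j$, a split must follow within a bounded number of steps.

Splits therefore eventually have bounded gaps. For two consecutive splits, (12) and (13) give $\eta_t=O(\eta_t^2)$, a contradiction.

**Part (b).** Use the coordinates of (3), separately for each of the finitely many minimizers of the reduced problem. By the second fact, we may assume that $g_1(e_t)\ne0$ for all $t$.

Suppose that $e_t\to0$. By (4), every sufficiently late split has $|e_{1,t}|\le2\omega\eta_t/(1-\rho)$. Choose $J$ with $(4J+1)\rho^J<1$. If $\omega<(1-\rho)c_J/4$, then (12) shows that late splits are more than $J$ steps apart.

Since $w_t\to0$, we obtain $w_0=\eta_0\sum_t\xi_t\rho^t$ with $\xi_t\in\{0,\pm1,\pm2\}$. From some time on, each block of $J$ indices contains at most one nonzero $\xi_t$. For each choice of that time and every $l$, the possible sums are covered by $O((4J+1)^l)$ intervals of length $O(\rho^{Jl})$. The possible sums therefore form a null set. As $w_0$ is fixed and nonzero, $\eta_0$ lies in a null set. ∎
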